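# Sharp Max-Norm Error of Nyström-Type Approximation for Indefinite Lipschitz Kernels with Planar Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström-type methods approximate a kernel matrix by $K_{XS}UK_{SX}$, where $S$ is a set of $r$ landmark points and $U$ is a small core matrix. For positive semi-definite Lipschitz kernels and data in the unit square, evenly spread landmarks give entrywise error $O(r^{-1/2})$. For indefinite kernels, the estimate of Cai, Nagy and Xi does not tend to zero as the data and landmarks fill the square. We determine how far it can be improved. Over symmetric $L$-Lipschitz kernels and datasets in the unit square, the worst-case max-norm error with the best landmarks and the best core is of exact order $L/\sqrt{\log r}$. Accuracy $\epsilon$ therefore requires $\exp(\Theta(L^2/\epsilon^2))$ landmarks in the worst case, although rank $O(L^2/\epsilon^2)$ always suffices. Evenly spread landmarks attain the optimal order, with a core that may depend on the whole matrix. For the usual pseudoinverse core and kernels also bounded by $L$, we prove the weaker upper bound $O(L(\log r)^{-1/4})$, using pivoted landmarks.

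## 1. Introduction

Let $X$ be a finite dataset, $\kappa$ a symmetric kernel, and $K=[\kappa(x,y)]_{x,y\in X}$. Given a set $S$ of $r$ *landmark points*, a *Nyström-type approximation* has the form
$$K\approx K_{XS}\,U\,K_{SX},\qquad U\in\mathbb R^{r\times r},\tag{1.1}$$
where $K_{IJ}=[\kappa(x,y)]_{x\in I,y\in J}$. The classical method uses the *core* $U=K_{SS}^+$. Truncated, regularized and least-squares variants use other cores.

Cai, Nagy and Xi [5] studied the choice of $S$ for kernels that need not be symmetric positive semi-definite (SPSD). For $S\subset X$, let $\delta=\max_{x\in X}\operatorname{dist}(x,S)$ be the fill distance. They proved that every symmetric $L$-Lipschitz kernel satisfies
$$\|K-K_{XS}K_{SS}^+K_{SX}\|_{\max}\le \sqrt2L\delta+2\sqrt r\,L\delta+\|K_{SS}^+\|\,rL^2\delta^2 .\tag{1.2}$$
This estimate motivates their anchor net method, which spreads landmarks evenly without evaluating the kernel.

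The plane is the critical case of (1.2). When the data fill a square, $\delta$ is at best of order $r^{-1/2}$, so the middle term stays of order $L$, however well conditioned $K_{SS}$ is. Two questions follow.

- **Question 1.** For planar data, does a small fill distance guarantee that some approximation (1.1) is accurate?
- **Question 2.** How many landmarks are needed if both $S$ and $U$ may be chosen with full knowledge of the kernel?

We answer both up to absolute constants. Throughout, $X\subset[0,1]^2$, the kernel is symmetric and $L$-Lipschitz, and errors are measured in the max norm.

1. **An estimate by the fill distance alone.** For every nonempty $S\subset X$, some core has error at most $CL/\sqrt{\log(2/\delta)}$ (Theorem 3.2). This core may depend on all entries of $K$.

2. **A matching lower bound for all landmarks and cores.** For every $r\ge2$ we construct a kernel and a grid of $r^{O(1)}$ points on which every approximation (1.1) has error at least $cL/\sqrt{\log r}$ (Theorem 4.6). The landmarks may even lie outside the dataset. This is the main result.

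3. **Convergence with the classical core.** If also $|\kappa|\le L$, pivoted landmarks and $U=K_{SS}^+$ give error at most $CL(\log r)^{-1/4}$ (Proposition 3.3). We do not know whether this exponent is sharp.

Section 2 reviews earlier work, Section 3 proves the upper bounds, Section 4 constructs the hard kernel, and Section 5 concludes. We use the following notation.

- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise max norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.
- $|Q|$ is the area of a square $Q$.
- Kernels are defined on $\mathbb R^2\times\mathbb R^2$, and Lipschitz constants refer to the Euclidean metric of $\mathbb R^4$.
- $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Nyström-type methods: SPSD and indefinite Lipschitz kernels

For positive definite Lipschitz kernels, Jeong, Townsend and Wang [13] bound the classical Nyström error by $4L\delta$. In the plane this gives $O(r^{-1/2})$. For any symmetric Lipschitz kernel, the same rate is attained by the matrix $[\kappa(z_x,z_y)]$ of rank at most $r$, where $z_x$ is a landmark nearest to $x$. That matrix is generally not of the form (1.1).

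For indefinite matrices, a nearly singular $K_{SS}$ can ruin the classical formula. Nakatsukasa and Park [18] address this by sketching and truncation. Chen, Nakatsukasa, Narendran and Park [6] compute a core by sketched least squares and compare it with the Frobenius-optimal core for the given columns. Cai, Chow and Xi [4] extend (1.2) to rectangular matrices. Our lower bound concerns the columns themselves, so it applies to every method that returns (1.1).

On an interval, Gilles [11] uses determinant estimates to show that complete pivoting reaches error $O(r^{1/2-\alpha})$ for $\alpha$-Hölder functions. Lipschitz kernels on a line therefore admit an algebraic rate. In the plane, the analogous estimate gives only $O(1)$.

Whether every continuous function of two variables can be uniformly approximated by sums of products of its own sections is Mazur's Problem 153 [16]. Grothendieck [12] related it to the approximation property and to kernels with square zero and nonzero trace. The answer is negative, by the work of Enflo [10] and Davie [7], and Davie's example is Hölder of every order below $1/2$. Assouad's embedding [1] makes such an example Lipschitz on a curve in $\mathbb R^3$. These curves have dimension greater than two, so the argument says nothing about planar data.

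To our knowledge, the planar case has not been determined before. Our construction starts from the telescoping traces of Enflo and Davie. Applied directly over $m$ scales, that idea loses a factor of at least $m$ in the Lipschitz estimate. We reduce the loss to the optimal $\sqrt m$ by repeated truncation and randomization, in the spirit of de Leeuw, Kahane and Katznelson [8] and of Lust-Piquard's matrix version [15]. The additional difficulty is that each truncation destroys the identity $Z^2=0$, which must be restored exactly.

## 3. Error estimates for planar datasets

We use Dorronsoro's theorem [9] in its standard Carleson form. Let $u:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz, and let $a_Q$ be its best affine approximation in $L^2(Q)$. Then for every dyadic square $Q_0$,
$$\sum_{Q\subset Q_0\ \mathrm{dyadic}}\frac1{|Q|}\int_Q|u-a_Q|^2\le CL^2|Q_0|.\tag{3.1}$$
The following lemma shows that a Lipschitz kernel cannot be hard to approximate at all scales at once. Its adaptive partition follows Birman and Solomyak [2].

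**Lemma 3.1.** *Let $\kappa$ be $L$-Lipschitz, and let $\nu$ be a positive measure of mass at most one on $[0,1]^2$. There are kernels $\kappa_k$ on $[0,1]^2\times[0,1]^2$, $k\ge0$, of rank at most $C4^k$, such that*
$$\|\kappa-\kappa_k\|_\infty\le CL2^{-k},\qquad \sum_{k\ge0}4^k\|\kappa-\kappa_k\|_{L^2(\nu\otimes\nu)}^2\le CL^2 .$$

*Proof.* Assign boundary points so that the dyadic squares form nested partitions of $[0,1]^2$. Fix $y$, let $u=\kappa(\cdot,y)$, and define
$$d_Q=\sum_{Q'\text{ child of }Q}(a_{Q'}-a_Q)\mathbf 1_{Q'},\qquad c_Q=\|d_Q\|_\infty .$$
Then $u=a_{[0,1]^2}+\sum_Qd_Q$ uniformly. On a child $Q'$, the function $a_{Q'}-a_Q$ is the affine projection of $u-a_Q$. Hence $c_Q^2\le C|Q|^{-1}\int_Q|u-a_Q|^2$, and (3.1) gives
$$\sum_{Q\subset Q_0}c_Q^2\le CL^2|Q_0|.\tag{3.2}$$

Let $\omega$ be $\nu$ plus Lebesgue measure on $[0,1]^2$, and put $\rho(Q)=(\omega(Q)|Q|)^{1/2}$. Set
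$$\mathcal T_k=\{Q:\rho(Q)>4^{-k}\},\qquad \kappa_k(\cdot,y)=u_k=a_{[0,1]^2}+\sum_{Q\in\mathcal T_k}d_Q .$$
The family $\mathcal T_k$ does not depend on $y$ and contains at most $\min(4^j,2\cdot16^k4^{-j})$ squares of area $4^{-j}$. Thus $\#\mathcal T_k\le C4^k$, which proves the rank bound. Every omitted square has $|Q|\le\rho(Q)\le4^{-k}$ and $c_Q\le CL|Q|^{1/2}$, which proves the uniform bound.

The value of $\rho$ at least halves from a square to its child. By Cauchy–Schwarz with weights $\rho(Q)^{1/2}$,
$$|u(x)-u_k(x)|^2\le C2^{-k}\sum_{Q\ni x,\ Q\notin\mathcal T_k}c_Q^2\,\rho(Q)^{-1/2}.$$
Integrating and summing over $k$ yields
$$\sum_k4^k\|u-u_k\|_{L^2(\nu)}^2\le C\sum_Q\frac{c_Q^2\,\omega(Q)}{\rho(Q)^{1/2}}\sum_{k:\,4^k\le1/\rho(Q)}2^k\le C\sum_Qc_Q^2\Big(\frac{\omega(Q)}{|Q|}\Big)^{1/2}.$$
The maximal squares with $\omega(Q)/|Q|>t$ have total area at most $\min(1,2/t)$. By (3.2), the last sum is at most
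$$CL^2\int_0^\infty\min(1,2/t)\,t^{-1/2}\,dt\le CL^2 .$$
Integration in $y$ completes the proof. ∎

**Theorem 3.2.** *Let $\kappa$ be symmetric and $L$-Lipschitz, let $X\subset[0,1]^2$ be finite, and let $\emptyset\ne S\subset X$ have fill distance $\delta>0$. Then*
$$\min_U\|K-K_{XS}UK_{SX}\|_{\max}\le\frac{CL}{\sqrt{\log(2/\delta)}} .$$

*Proof.* By linear programming duality, the minimum equals $\langle M,K\rangle$ for some matrix $M$ with
$$\sum_{x,y}|M_{xy}|\le1,\qquad K_{SX}MK_{XS}=0 .$$
We may replace $M$ by its symmetric part. Let $\nu_x=\sum_y|M_{xy}|$. On the indices with $\nu_x>0$, define $J_{xy}=M_{xy}/\sqrt{\nu_x\nu_y}$. Cauchy–Schwarz gives $\|J\|\le1$.

For a function $g$, write $[g]$ for the matrix with entries $\sqrt{\nu_x\nu_y}\,g(x,y)$. Let $z_y$ be a landmark nearest to $y$, take $\kappa_k$ from Lemma 3.1, and put
$$A=[\kappa],\qquad \tilde A=[\kappa(x,z_y)],\qquad B=[\kappa_k],\qquad \beta_k=\|A-B\|_F .$$
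Then $\|A-\tilde A\|_F\le L\delta$ and $\tilde A^TJ\tilde A=0$.

Let $N=\operatorname{rank}B\le C4^k$. Let $P$ be the orthogonal projector onto the leading $\min(N,\operatorname{rank}\tilde A)$ left singular vectors of $\tilde A$. Then $PJP=0$. By the Eckart–Young theorem,
$$\|(I-P)A\|_F\le\|\tilde A-B\|_F+L\delta\le\beta_k+2L\delta .$$
Since $A$ is symmetric, $\|A-PAP\|_F\le2\beta_k+4L\delta$. Thus $B-PAP$ has rank at most $2N$ and Frobenius norm at most $3\beta_k+4L\delta$. It follows that
$$\langle M,K\rangle=\sum_{x,y}M_{xy}(\kappa-\kappa_k)(x,y)+\langle J,B-PAP\rangle\le CL2^{-k}+C2^k(\beta_k+L\delta).$$

Take $m=\max(0,\lfloor\frac13\log_2(1/\delta)\rfloor)$. By Lemma 3.1, some $k\in[m,2m]$ satisfies $2^k\beta_k\le CL/\sqrt{m+1}$. For this $k$, the other two terms are at most $CL2^{-m}$. ∎

The landmarks in Theorem 3.2 can be chosen without the kernel, but the core solves a linear program involving all of $K$. The next result keeps the classical core and adapts the landmarks instead. As in [11], it bounds the residual by a determinant.

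**Proposition 3.3.** *Let $\kappa$ be symmetric and $L$-Lipschitz, with $|\kappa|\le L$ on $[0,1]^4$. For every finite $X\subset[0,1]^2$ and $r\ge4$, some $S\subset X$ with $\#S\le r$ satisfies*
$$\|K-K_{XS}K_{SS}^+K_{SX}\|_{\max}\le CL(\log r)^{-1/4}.$$
*Here $S=\emptyset$ denotes the zero approximation.*

*Proof.* Let $L=1$, and extend $\kappa$ periodically from $[0,1]^4$ by even reflection. A smooth Littlewood–Paley decomposition gives $\kappa=\sum_{i\ge0}\Delta_i$, where $\Delta_i$ is a trigonometric polynomial of degree at most $2^{i+1}$ and
$$\|\Delta_i\|_\infty\le C2^{-i},\qquad \sum_ib_i^2\le C,\qquad b_i:=2^i\|\Delta_i\|_{L^2}.$$
Let $S$ have $n\in\{4^k,4^k+1\}$ points. The restriction of $\Delta_i$ to $S\times S$ is $V\hat\Delta_iV^T$, where $\hat\Delta_i$ holds the Fourier coefficients and $\|V\|_F^2\le Cn4^i$. By Hölder's inequality, its Schatten $2/3$ quasi-norm is at most $Cn2^ib_i$. This quasi-norm is also at most $n$ times the Frobenius norm, hence at most $Cn^22^{-i}$.

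The $2/3$ power of the quasi-norm is subadditive [17]. With the arithmetic–geometric mean inequality, this gives
$$|\det K_{SS}|^{2/(3n)}\le\frac1n\sum_j\sigma_j(K_{SS})^{2/3}\le C\sum_i\min(2^{i-k}b_i,2^{k-i})^{2/3}.$$
Let $m=\lfloor\log_4r\rfloor$. The average of the right side over $1\le k\le m$ is at most
$$C\sum_{l\in\mathbb Z}\min(2^lm^{-1/2},2^{-l})^{2/3}\le Cm^{-1/6}.$$
So for some $k\le m$, all such sets satisfy $|\det K_{SS}|^{1/n}\le Cm^{-1/4}$.

Now start from $S=\emptyset$ and pivot as in [3]. Let $\mu$ be the max norm of the current residual, and stop if $\mu=0$. If some diagonal residual entry has modulus at least $\mu/2$, add that point. Otherwise add the two points of an entry of modulus $\mu$. By Schur's formula, $|\det K_{SS}|$ is multiplied by at least $\mu/2$ per added point. Unless the process stops, it reaches size $4^k$ or $4^k+1$. Some earlier set must then have had $\mu\le Cm^{-1/4}$. ∎

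## 4. Construction of a hard kernel

We construct a function $f$ whose trace $\int f(x,x)\,dx$ is a positive constant, while every bounded combination of few products of its sections has trace near zero. The construction uses about $m$ scales and has Lipschitz constant $O(\sqrt m)$. Fix an integer $m\ge3$.

### 4.1. Kernels as matrices

Let $\varphi$ be the piecewise linear function supported on $[0,1]$ whose values at $0,\frac14,\frac12,\frac34,1$ are proportional to $0,1,-2,1,0$, normalized in $L^2$. It is orthogonal to affine functions.

A square of *level* $k$ is $Q=4^{-k}(a+[0,1]^2)\subset[0,1]^2$ with $a\in\mathbb Z^2$. Put
$$\psi_Q(x)=4^k\varphi(4^kx_1-a_1)\,\varphi(4^kx_2-a_2).$$
These functions are orthonormal, because $\psi_Q$ is bilinear on each square of higher level. Both $\psi_Q$ and $\nabla\psi_Q$ have integral zero.

We identify a finite matrix $A=(a_{QQ'})$ with the function $\sum a_{QQ'}\psi_Q(x)\psi_{Q'}(y)$, and write $\operatorname{Lip}(A)$ for its Lipschitz constant. Then $\operatorname{tr}A$ is the integral of this function along the diagonal, and $\|A\|_F$ is its $L^2$ norm.

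The *level of an entry* is the larger of the levels $k_1,k_2$ of its two squares. If the entries of level $k$ have modulus at most $4^{-3k}$, then away from grid lines
$$\sum_{\text{level }k}|a_{QQ'}|\,|\nabla^i(\psi_Q\otimes\psi_{Q'})|\le C4^{(i-1)k},\qquad i=1,2.\tag{4.1}$$
Indeed, at a given point each pair $(k_1,k_2)$ contributes one term, of size at most $C4^{k_1+k_2-2k}4^{(i-1)k}$.

We measure matrices by weighted norms of their rows and columns:
$$\|A\|_{(p)}=\max_Q|Q|^{1/p-3/2}\max\big(\|A_{Q,:}\|_{\ell_p},\|A_{:,Q}\|_{\ell_p}\big),$$
$$\|A\|_\diamond=\max\big(\|A\|_{(2)},\ \|A\|_{(22)},\ m^{-1/2}\|A\|_{(\infty)}\big).$$
The exponent 22 is simply large enough for the iteration below. By (4.1), the entries of any one level contribute at most $C\|A\|_{(\infty)}$ to $\operatorname{Lip}(A)$.

A matrix has *width* $w\ge1$ if, for each nonzero entry, the two levels are at most $m+w$ and differ by at most $w$. It has *type* $s$ if its nonzero entries are covered by $s$ rectangles $\mathcal A\times\mathcal B$ with disjoint index sets $\mathcal A,\mathcal B$. A *restriction* of a matrix is obtained by setting some entries to zero. A matrix of type $s$ has zero diagonal and is a sum of $s$ restrictions, each with square zero.

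We also use concentration on the sphere [14]. If $\theta$ is uniform on the unit sphere of $\mathbb R^N$ and $t^2\ge\log(2N)$, then with probability at least $1-e^{-t^2}$,
$$\|\theta\|_{\ell_{22}}\le C(N^{1/22}+t)N^{-1/2},\qquad \|\theta\|_{\ell_\infty}\le CtN^{-1/2}.\tag{4.2}$$

### 4.2. The initial matrix

Fix one square of level 1, called the root. Let $D$ be the matrix whose only nonzero entry is a diagonal 1 at the root.

**Lemma 4.1.** *There are matrices $Z,R,G$ of width 1 and an orthogonal projector $P$, together using at most the fraction $17/256$ of the squares of each level, with the following properties.*

1. *$Z^2=0$, $PZ=ZP=0$ and $R=PRP$.*
2. *$Z+R=D+G$, where $G$ has type 34 and $\|Z\|_{(2)},\|G\|_\diamond\le C_0$ for an absolute constant $C_0$.*
3. *$P$ is supported on a set $\mathcal A$ of squares of level $m$. With $\lambda=16^{1-m}$ and $\eta=C\sqrt m\,4^{-m}$,*
$$R^TR=RR^T=2\lambda^2P,\qquad \|R^2\|_{\max}\le2\lambda^2\eta,\qquad \|P-\tfrac{16}{17}I_{\mathcal A}\|_{\max}\le\eta .$$

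*Proof.* At each level $2\le k\le m$, select 17 disjoint groups of $16^{k-2}$ squares, and identify their coordinate space with $\mathbb R^{17}\otimes\mathbb R^{16^{k-2}}$. Let $\Pi=I-\mathbf 1\mathbf 1^T/17$. Let the columns of $H_k$ and $T_k$ be orthonormal bases for the ranges of $\Pi\otimes I$ and $(I-\Pi)\otimes I$ at level $k$. Let $H_1$ be the root coordinate vector. Both $H_k$ and $T_{k+1}$ have $16^{k-1}$ columns, so we can define
$$Z=\sum_{k=1}^{m-1}16^{1-k}(H_k+T_{k+1})(H_k-T_{k+1})^T .$$
Since $(H_k-T_{k+1})^T(H_l+T_{l+1})=0$ for all $k,l$, we have $Z^2=0$.

The range of $\Pi$ has even dimension, so there is a skew-symmetric $\Sigma$ with $\Sigma\mathbf 1=0$ and $\Sigma^2=-\Pi$. At level $m$, set
$$P=\Pi\otimes I,\qquad R=\lambda(\Pi+\Sigma)\otimes I .$$
This gives property 1, as well as $R^TR=RR^T=2\lambda^2P$ and $R^2=2\lambda^2\Sigma\otimes I$.

The diagonal block of $Z+R$ at level $k\ge2$ is $16^{1-k}(I-\mathbf 1\mathbf 1^T)\otimes I$, with $\lambda\Sigma\otimes I$ added when $k=m$. Hence $G=Z+R-D$ vanishes within each group. Regard the root as group 1 of level 1, and color each square by its group number and the parity of its level. Nonzero entries of $G$ join different colors, so $G$ has type 34.

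Finally, conjugate all the matrices by independent Haar orthogonal matrices $O_a$, one per group. The algebraic properties persist. A block of $Z$ or $G$ touching level $k$ has spectral norm at most $C16^{-k}$, which bounds the $(2)$-norms. Each nonzero row and column of a block between distinct groups has a uniformly distributed direction.

Apply (4.2) to these $O(16^k)$ vectors with $t^2=C'k$, and also to the rows of $O_aO_b^T$ for distinct groups of level $m$. For large $C'$, the failure probabilities sum to less than one. Any successful outcome gives $\|G\|_\diamond\le C$ and $\|O_aO_b^T\|_{\max}\le\eta$. The latter proves the two remaining estimates in property 3. ∎

### 4.3. Truncation and repair

The gradients of the different levels of $G$ behave like martingale increments. Their sum is therefore of order $\sqrt m$ outside a small set. The next lemma deletes the entries responsible for that set.

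**Lemma 4.2 (truncation).** *Let $G$ have width $w$ and $\|G\|_\diamond\le\epsilon\le1$. There is a restriction $E$ of $G$, vanishing in all rows and columns of level $m$, such that*
$$\operatorname{Lip}(G-E)\le C^w\epsilon^{1/4}\sqrt m,\qquad \|E\|_{(2)}\le C^w\epsilon^6 .$$

*Proof.* Keep all entries in rows or columns of level $m$. By (4.1), they contribute at most $C(w+1)\epsilon\sqrt m$ to the Lipschitz constant.

Among the other entries, put into $E$ those of level $k$ whose modulus exceeds $\epsilon^{1/2}4^{-3k}$. In the row or column indexed by $Q$, their squares sum to at most
$$\frac{\epsilon^{22}|Q|^{32}}{(\epsilon^{1/2}64^{-w}|Q|^{3/2})^{20}}\le C^w\epsilon^{12}|Q|^2 .$$

Write the function formed by the remaining entries as $\epsilon^{1/2}u$. Let $u_k$ be the part of $u$ of level $k$, and let $u_{<l}=\sum_{k<l}u_k$. A *cell* of level $l$ is a product of two squares of level $l$. On such a cell $u_{<l}$ is a polynomial, and by (4.1) its gradient oscillates by at most $C\sum_{k<l}4^{k-l}\le C$.

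Put $\Lambda=C'w\sqrt{m+w}\,\epsilon^{-1/4}$ with $C'$ large. Call a cell of level $l$ *bad* if $|\nabla u_{<l}|>\Lambda$ somewhere in its interior. Put a remaining entry $(Q,Q')$ into $E$ if $Q\times Q'$ lies in a bad cell, and call such an entry *stopped*.

Consider a point off the grid lines. If none of its cells is bad, no entry covering it is stopped, and $|\nabla u|\le\Lambda$ there. Otherwise, let $l\ge1$ be the level of its first bad cell. Of the entries covering the point, all those of level below $l$ are kept, and none of level at least $l+w$ is kept. Since $|\nabla u_{<l-1}|\le\Lambda$ at the point, the kept part of $u$ has gradient at most $\Lambda+C(w+1)$. This proves the Lipschitz bound.

To count the stopped entries in row $Q$, fix $x\in Q$ off the grid lines. Let $\xi_l(y)$ be the average of $\nabla u(x,\cdot)$ over the square of level $l$ containing $y$. This is a martingale in $y$ with $\xi_0=0$. The terms $\nabla u_k$ with $k\ge l+w$ have average zero on these squares. The oscillation bound and (4.1) therefore give
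$$|\xi_l(y)-\nabla u_{<l}(x,y)|\le Cw,\qquad |\xi_{l+1}-\xi_l|\le Cw .$$
If $(Q,Q')$ is stopped, then $\max_{l\le m+w}|\xi_l|\ge\Lambda-Cw\ge\Lambda/2$ almost everywhere on $Q'$. Apply the maximal Azuma–Hoeffding inequality to the four components. For large $C'$, the union of these squares $Q'$ has area at most $8\exp(-\epsilon^{-1/2})\le C\epsilon^{12}$.

Thus row $Q$ contains at most $C^w\epsilon^{12}/|Q|$ stopped entries, each of modulus at most $|Q|^{3/2}$. Their squares sum to at most $C^w\epsilon^{12}|Q|^2$. Columns are treated in the same way. ∎

To restore the identity $Z^2=0$, we will add entries on squares not used so far. The next lemma spreads these entries evenly.

**Lemma 4.3 (mixing).** *Let $1\le h\le w$, and let $\mathcal F$ be a family of at most $16^w$ matrices of width $w$. For each $k\le m+w$, reserve $2\cdot16^k$ squares of level $k+h$. There is a linear isometry $O$, mapping the coordinate space of each level $k\le m+w$ into the reserved coordinates of level $k+h$, such that*
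$$\|OA\|_\diamond\le C^w\|A\|_{(2)}\qquad\text{for all }A\in\mathcal F .$$

*Proof.* Normalize each nonzero $A$ so that $\|A\|_{(2)}=1$. Fix $k$ and put $N=16^k$. Collect the nonzero level-$k$ parts of all columns of all $A\in\mathcal F$ in an $N\times N'$ matrix $Y$. If there are none, use any isometry at this level. Otherwise $N'\le C^wN$, and each column has length at most $C^w/N$.

Apply (4.2) with $t^2=\log(2NN')\le C(k+w)$. A union bound gives an orthogonal matrix $O_k$ such that the columns of $O_kY$ have $\ell_{22}$ norm at most $b=C^wN^{1/22-3/2}$, and its entries have modulus at most $C^w\sqrt m\,N^{-3/2}$.

Let $\rho_i$ be the $\ell_{22}$ norm of row $i$ of $O_kY$, and let $\rho^2=N^{-1}\sum_i\rho_i^2$. Then
$$\rho\le\Big(N^{-1}\sum_i\rho_i^{22}\Big)^{1/22}\le(N'/N)^{1/22}\,b .$$
Replace row $i$ of $O_k$ by $n_i=1+\lfloor\rho_i^2/\rho^2\rfloor$ copies, each divided by $\sqrt{n_i}$. The result is an isometry with at most $2N$ rows. Every row of the new $O_kY$ has $\ell_{22}$ norm at most $\rho$, and neither the column norms nor the entries have increased.

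Place these rows on the reserved squares and let $O=\bigoplus_kO_k$. A column of $OA$ meets at most $2w+1$ levels, all within $2w$ of its own. This proves the bounds for the $(22)$- and $(\infty)$-norms. The $(2)$-norm follows by Hölder's inequality, since the row or column indexed by $Q$ has at most $C^w/|Q|$ nonzero entries. ∎

**Lemma 4.4 (repair).** *Let $w\ge4$, $s\le3w$, $1\le h\le w$ and $0<\alpha\le1$. Let $Z$ and $E$ have width $w$ and be supported on a set of "used" squares that contains $\mathcal A$. Assume that*

- *$Z^2=0$ and $PZ=ZP=0$;*
- *$E$ has type $s$ and vanishes in all rows and columns of level $m$;*
- *at least the fraction $2s(s+1)16^{-h}$ of each level is unused.*

*Using at most that additional fraction of each level, one can find $G'$ of width $w+2h$ and type $s+3$ such that $Z'=Z-E+G'$ satisfies*
$$Z'^2=0,\qquad PZ'=Z'P=0,\qquad \|G'\|_\diamond\le C^w\big(\alpha\|Z\|_{(2)}+\alpha^{-2}\|E\|_{(2)}\big).$$

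*Proof.* Write $-E=A_1+\dots+A_s$ as a sum of restrictions with square zero, and put $A_0=Z$. For each ordered pair $i\ne j$ in $\{0,\dots,s\}$, we take an isometry $O_{ij}$ that raises levels by $h$ and maps the used coordinates into its own set of unused coordinates.

Choose these isometries one at a time by Lemma 4.3, with $w+h$ in place of $w$. Each time, use the family of all matrices
$$A_l,\qquad A_l^T,\qquad (O'A_l)^T,\qquad (O'A_l^T)^T,$$
where $O'$ runs over the isometries already chosen. This family has at most $2(s+1)^3\le16^w$ members. For any two distinct isometries $O,O'$, at most two applications of the bound in Lemma 4.3 give
$$\|OA_l\|_\diamond,\quad \|A_lO^T\|_\diamond,\quad \|OA_lO'^T\|_\diamond\ \le\ C^w\|A_l\|_{(2)} .\tag{4.3}$$

Let $I$ denote the inclusion of the used coordinates. Put $a_{i0}=\alpha$, $a_{0j}=\alpha^{-1}$, and $a_{ij}=1$ otherwise. Define
$$\Phi_j=I+\sum_{i\ne j}a_{ij}O_{ij},\qquad \Psi_i=I-\sum_{j\ne i}a_{ij}^{-1}O_{ij},\qquad Z'=\sum_{i=0}^s\Phi_iA_i\Psi_i^T .$$
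The ranges of $I$ and of the $O_{ij}$ are mutually orthogonal. Hence $\Psi_i^T\Phi_j$ is zero for $i\ne j$ and is the identity for $i=j$. Therefore
$$Z'^2=\sum_i\Phi_iA_i^2\Psi_i^T=0 .$$
Also $PZ'=Z'P=0$, because $PA_i=A_iP=0$ and $PO_{ij}=0$.

Expanding the product gives $Z'=Z-E+G'$, where $G'$ is a sum of at most $(s+1)^3$ terms of the forms in (4.3). Their coefficients have modulus at most $\alpha$ for $A_0$ and at most $\alpha^{-2}$ for the other $A_i$. This proves the norm bound.

The support of $G'$ is covered by used $\times$ new squares, by new $\times$ used squares, and by one rectangle for each $i$. The rows of that rectangle are the squares reserved for the $O_{li}$, and its columns are those reserved for the $O_{il}$, $l\ne i$. These two sets are disjoint, so $G'$ has type $s+3$. ∎

### 4.4. The lower bound

We now alternate truncation and repair, with parameters
$$w_j=(j+4)^2,\qquad h_j=j+4,\qquad s_j=34+3j,\qquad \epsilon_j=\epsilon_0^{(3/2)^j}.$$
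Let $C_1\ge1$ be an absolute constant large enough for the estimates in the next proof, which do not depend on $\epsilon_0$. Fix $\epsilon_0>0$ so small that
$$\sum_{j\ge0}C_1^{w_j}\epsilon_j^{1/4}\le\tfrac14,\tag{4.4}$$
and put $\tau=\epsilon_0/C_0$. Neither constant depends on $m$.

> **Algorithm 4.1** (construction of the hard matrix)
>
> 1. Take $Z,R,G$ from Lemma 4.1, and set $Z_0=\tau Z$ and $G_0=\tau G$.
> 2. Let $J$ be the first index with $\epsilon_J\le m^{-2}$.
> 3. For $j=0,\dots,J-1$:
>    - obtain $E_j$ from $G_j$ by Lemma 4.2, with $\epsilon=\epsilon_j$;
>    - obtain $Z_{j+1}=Z_j-E_j+G_{j+1}$ by Lemma 4.4, with $\alpha=\epsilon_j^2$ and $h=h_j$.
> 4. Return $A=Z_J+\tau R$.

**Proposition 4.5.** *Algorithm 4.1 is well defined. Its output uses only levels at most $Cm$ and satisfies*
$$\operatorname{tr}A=\tau,\qquad \operatorname{Lip}(A)\le C\sqrt m,\qquad A^2=\tau^2R^2,\qquad PA=AP=\tau R .$$

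*Proof.* Unused squares are always available, because
$$\frac{17}{256}+\sum_{j\ge0}2s_j(s_j+1)16^{-h_j}<\frac12 .$$
Also $s_j\le3w_j$, $h_j\le w_j$ and $w_j+2h_j\le w_{j+1}$. So $Z_j$ and $G_j$ have width $w_j$, and $G_j$ has type $s_j$.

We show by induction that $\|G_j\|_\diamond\le\epsilon_j$ and $\|Z_j\|_{(2)}\le1$. Both hold for $j=0$. Lemmas 4.2 and 4.4, together with (4.4), give
$$\|G_{j+1}\|_\diamond\le C^{w_j}\big(\epsilon_j^2+\epsilon_j^{-4}C^{w_j}\epsilon_j^6\big)\le C_1^{w_j}\epsilon_j^2\le\epsilon_{j+1}.$$
Since each $E_i$ is a restriction of $G_i$, we also have $\|Z_{j+1}\|_{(2)}\le\epsilon_0+2\sum_i\epsilon_i\le1$.

The identities $Z_J^2=0$ and $PZ_J=Z_JP=0$ give the last two claims. For the first two, telescope the iteration:
$$A=\tau D+\sum_{j<J}(G_j-E_j)+G_J .$$
Only $\tau D$ has a nonzero diagonal, so $\operatorname{tr}A=\tau$. Lemma 4.2 gives $\operatorname{Lip}(G_j-E_j)\le C_1^{w_j}\epsilon_j^{1/4}\sqrt m$. By (4.1) and the choice of $J$,
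$$\operatorname{Lip}(G_J)\le C(m+w_J+1)\,\epsilon_J\sqrt m\le C_1^{w_J}\epsilon_J^{1/4}\sqrt m .$$
Summing with (4.4) proves the Lipschitz bound. Finally, $J\le C\log m$, so $m+w_J\le Cm$. ∎

**Theorem 4.6.** *For every $r\ge2$ there are a symmetric 1-Lipschitz kernel $\kappa$ with $|\kappa|\le1$ and a uniform grid $X\subset[0,1]^2$ of at most $r^C$ points such that*
$$\|K-K_{XS}UK_{SX}\|_{\max}\ge\frac c{\sqrt{\log r}}$$
*for every $S\subset\mathbb R^2$ with $\#S\le r$ and every core $U$.*

*Proof.* Take $m=\max(m_0,\lceil\log_2r\rceil)$ with $m_0$ a large absolute constant. Let $f$ be the function represented by $A$. It vanishes outside $(0,1)^4$. Consider any function
$$F(x,y)=\sum_{i,j}U_{ij}\,f(x,y_i)\,f(x_j,y)\tag{4.5}$$
that uses at most $r$ points $x_j,y_i$ in total. With $\psi(x)=(\psi_Q(x))_Q$, the matrix of $F$ is
$$B=AVA,\qquad V=\sum_{i,j}U_{ij}\,\psi(y_i)\psi(x_j)^T .$$
At any point, at most one $\psi_Q$ of level $m$ is nonzero. So the restriction $V_0$ of $V$ to $\mathcal A\times\mathcal A$ is supported on $\mathcal J\times\mathcal J$ for some $\mathcal J\subset\mathcal A$ with $\#\mathcal J\le r$.

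For large $m_0$ we have $r\eta\le\frac14$, and Lemma 4.1 gives $P_{\mathcal J\mathcal J}\succeq\frac12I$. Hence $\|Rv\|\ge\lambda\|v\|$ and $\|R^Tv\|\ge\lambda\|v\|$ for all $v$ supported on $\mathcal J$. By Proposition 4.5,
$$\|F\|_\infty\ge\|B\|_F\ge\|PBP\|_F=\tau^2\|RV_0R\|_F\ge\tau^2\lambda^2\|V_0\|_F .$$
It follows that
$$|\operatorname{tr}B|=\tau^2|\operatorname{tr}(V_0R^2)|\le2r\eta\,\tau^2\lambda^2\|V_0\|_F\le2r\eta\,\|F\|_\infty .$$

Let $e=\|f-F\|_\infty$. Since $\|f\|_\infty\le C\sqrt m$, integration along the diagonal gives
$$\tau\le e+|\operatorname{tr}B|\le e+2r\eta\,(e+C\sqrt m)\le\tfrac32e+Cm2^{-m}.$$
For large $m_0$, we conclude that $e\ge\tau/3$.

To obtain a symmetric kernel, let $v=(1,1)$ and define
$$\kappa(x,y)=\frac{c_1}{\sqrt m}\big(f(2x,2y-v)+f(2y,2x-v)\big).$$
For a small absolute constant $c_1$, this kernel is 1-Lipschitz and bounded by 1.

Restrict attention to $x\in[0,\frac12]^2$ and $y\in[\frac12,1]^2$. There, $\kappa(x,z)$ vanishes unless $z\in(\frac12,1)^2$, and $\kappa(z,y)$ vanishes unless $z\in(0,\frac12)^2$. After rescaling, every approximation (1.1) therefore has the form (4.5) on this region. Its uniform error is at least $c_1\tau/(3\sqrt m)$.

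Finally, let $l\le Cm$ be the highest level used by $A$, and let $X$ be the grid of spacing $4^{-l-1}/2$. On each product of two grid squares, the error is affine in each of its four coordinates. Its maximum modulus is therefore attained on $X\times X$. Since $m\le C\log r$, the theorem follows. ∎

**Corollary 4.7.** *For $r\ge2$,*
$$\frac{cL}{\sqrt{\log r}}\le\sup_{X,\kappa}\ \inf_{S\subset X,\ \#S\le r}\ \min_U\|K-K_{XS}UK_{SX}\|_{\max}\le\frac{CL}{\sqrt{\log r}},$$
*where the supremum is over finite $X\subset[0,1]^2$ and symmetric $L$-Lipschitz kernels. As $\epsilon/L\to0$, the worst-case number of landmarks needed for error $\epsilon$ is $\exp(\Theta(L^2/\epsilon^2))$.*

*Proof.* The lower bound is Theorem 4.6, scaled by $L$. For the upper bound, divide the unit square into $\lfloor\sqrt r\rfloor^2$ equal cells and choose one data point from each nonempty cell. Then $\delta\le\sqrt2/\lfloor\sqrt r\rfloor$. If $\delta=0$ the approximation is exact, and otherwise Theorem 3.2 applies. ∎

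**Remark 4.8.** The hard kernel depends on $r$, and the lower bound concerns the max norm. The theorem makes no claim about the spectral or Frobenius norm, or about the particular kernels tested in [5].

## 5. Conclusion

For symmetric Lipschitz kernels on the unit square, the nondecaying estimate (1.2) can be replaced by $O(L/\sqrt{\log r})$ when the landmarks are evenly spread and the core is chosen optimally. No choice of landmarks or core improves this order in the worst case. Even spreading, the principle behind the anchor net method, is thus optimal for this class. Nevertheless, indefinite kernels can require exponentially many landmarks where SPSD kernels need only $O(L^2/\epsilon^2)$.

Two questions remain. For the core $K_{SS}^+$ and bounded Lipschitz kernels, the optimal rate lies between $(\log r)^{-1/2}$ and $(\log r)^{-1/4}$, and we have not determined it. We also do not know whether a core attaining the bound of Theorem 3.2 can be computed from $K_{SS}$ alone.
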